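\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{idea}[theorem]{Main Idea}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}[2]{D_{\mathsf{KL}}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Fr}{\mathrm{F}}
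\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\OPT}{OPT}

\title{Agnostic Distillation of Language Models\\ via Generic Low Logit Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Golowich, Liu and Shetty proved that a language model can be learned from logit queries if its logit matrices are within about $d^{-9.5}$ of rank $d$. The error they measure on a real model decays like $d^{-0.1}$, and they asked whether the dependence on $d$ can be removed.

We show that for generic models the approximation error need not be small at all. Suppose the teacher's logits are $R+wG$, where $G$ is a bounded function of logit rank $d$ and $R$ is an \emph{arbitrary} bounded function. We give a polynomial-time algorithm that, for all but an inverse-polynomial fraction of weights $w\in[-1,1]$, outputs a model that approximates the teacher as well as $G$ does, up to an additive $\eps$ in KL divergence. No factor of the rank, sequence length or alphabet size multiplies the approximation error. Thus, after a small perturbation, any power law gives polynomial-time learning. In particular, randomly weighted superpositions of low-rank components of strength $j^{-\alpha}$ are learnable for every $\alpha>1/2$. Under a standard cryptographic assumption, the exceptional weights cannot be eliminated.

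The proof combines a dimension-free bound on the length of a low-rank matrix pencil with a semidefinite method for simulating the teacher's answers without querying it.
\end{abstract}

\section{Introduction}\label{sec:intro}

Large language models are routinely distilled: a student is trained by querying a teacher, and then runs on its own. A theory of this process must identify some structure in the teacher that an efficient algorithm can use. It must also cope with everything in the teacher that lacks this structure, since no simple abstraction describes a modern model exactly.

Golowich, Liu and Shetty \cite{GLS25a} proposed \emph{low logit rank} as the relevant structure. They found that matrices of logits, indexed by prompts and continuations, are approximately low rank for a wide range of models. In \cite{GLS25b} they gave a learning algorithm under this assumption. That algorithm treats the rest of the model as a tiny error. For sequences of length $T$ over an alphabet $\Sigma$, it needs rank-$d$ approximations with average error below roughly $d^{-9.5}T^{-31}|\Sigma|^{-4}$. Their experiments show an error of order $d^{-0.1}$, so the guarantee does not apply at any rank. This leads to our question:
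\begin{center}
\emph{Can the low-rank part of a language model be distilled\\ when the rest of the model is large and arbitrary?}
\end{center}
We show that it can, unless the relative strength of the two parts lies in a set of very small measure.

\subsection{Low Logit Rank}

We write $hf$ for the concatenation of strings $h$ and $f$.

\begin{definition}[Logit functions and models]
A \emph{logit function} assigns a real number $L(y)$ to each nonempty string $y$ of length at most $T$, with $\sum_{a\in\Sigma}L(ha)=0$ for each $h$. It defines a distribution $\M_L$ on $\Sigma^T$ by $\M_L(a\mid h)=\softmax(L(h\,\cdot))_a$.
\end{definition}

\begin{definition}[Logit rank \cite{GLS25a}]
A logit function $G$ has \emph{logit rank at most $d$} if, for each $s<T$, the matrix $(G(hf))$ indexed by histories $h\in\Sigma^s$ and nonempty futures $f$ of length at most $T-s$ has rank at most $d$.
\end{definition}

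These are the logits of linear recurrent networks with $d$-dimensional state and token-dependent transitions, called time-varying ISANs \cite{FGS17,GLS25a}.

\subsubsection{Generic Low-Rank Components}

We work in the framework of smoothed analysis \cite{ST04}. An adversary chooses logit functions $R,G_1,\dots,G_k$, all bounded by $B$ in absolute value, where each $G_j$ has logit rank at most $d$. The teacher has logits
\begin{equation}\label{eq:teacher}
L=R+\sum_{j=1}^k w_jG_j .
\end{equation}
The weights are \emph{$\rho$-smooth}: they are independent, lie in $[-1,1]$, and have densities at most $1/\rho$. For example, each may be uniform on an adversarially chosen interval of inverse-polynomial length $\rho$. The learner can query $L$, but knows none of $R$, $G_j$ and $w_j$.

The case $k=1$ contains the main difficulty. There, the entire instance has one random scalar. The residual $R$ may be as large as $G_1$, may have exponential rank and circuit complexity, and may be designed to conceal $G_1$. The model also covers a network whose output weights are all perturbed independently. In that case the $G_j$ are the contributions that happen to have low rank, and $R$ collects the others.

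\subsection{Our Contributions}

Our main result says that one can compete with the best use of the low-rank components, whatever the residual is.

\begin{theorem}[Main theorem; informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Given logit queries to the teacher \eqref{eq:teacher}, an algorithm running in time $\poly(k,d,T,|\Sigma|,B,1/\rho,1/\eps,1/\delta)$ outputs an efficiently sampleable model $\hat\M$ such that, with probability $1-\delta$,
\[
\KL{\M_L}{\hat\M}\le\min_{c\in[-1,1]^k}\KL{\M_L}{\M_{\sum_jc_jG_j}}+\eps .
\]
\end{theorem}

The queries need only inverse-polynomial precision. The same guarantee holds with any fixed data distribution in place of $\M_L$ in both divergences, given samples from it. We derive two consequences in Section~\ref{sec:implications}.

\begin{itemize}
\item \emph{Agnostic distillation.} Take any model with bounded logits, and add a tiny random multiple of its best bounded rank-$d$ approximation. The resulting model can be distilled to error $\OPT_d+\eps$, where $\OPT_d$ is the KL error of that approximation (Corollary~\ref{cor:agnostic}). If $\OPT_d$ decays as any fixed power of $d$, every accuracy is reached in polynomial time.
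\item \emph{Slow spectral decay.} A superposition $\sum_{j\ge1}w_jj^{-\alpha}G_j$ of arbitrary bounded low-rank components with random weights is learnable in polynomial time for every fixed $\alpha>1/2$ (Corollary~\ref{cor:power}). This is the whole range in which such series must converge. For comparison, the singular value exponent measured for OLMo-7b in \cite{GLS25a} is about $0.536$.
\end{itemize}

\paragraph{Scope.} The first open problem of \cite{GLS25b} asks for an error tolerance independent of $d$. We obtain this, with the optimal constant $1$, for generic models. We do not obtain it in the worst case, where the tolerance must shrink with $d$ if there are pseudorandom functions in $\mathsf{NC}^1$ (Proposition~\ref{prop:hard}). Our theorem also does not subsume that of \cite{GLS25b}. Theirs allows an unrelated low-rank matrix at each history length and depends only logarithmically on the norm bound, whereas our benchmark is a single low-rank model and our running time is polynomial in $B$. Our polynomials are large, and we have not optimized them.

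\section{Technical Overview}\label{sec:overview}

Fix a length $n$ and a distribution $D$ on $\Sigma^n$, and write the normalized teacher as $F=R+wG$. We cannot hope to identify $G$, because $R$ may contain other low-rank functions. Instead we learn a feature map $\Phi$, computable without queries, whose linear span approximately contains $G$ under $D$. Logistic regression on $\Phi$ then gives the student.

\subsection{What a generic teacher reveals}

Cut the strings into histories and futures, so that $F$ and $G$ become matrices. One might hope that the columns of $G$ lie in the column space of $F$ for most $w$. This is false. If $G=uv^\top$ and $R=u'v^\top$, then the columns of $F$ reveal only $u'+wu$. The same problem arises for rows. What is true is that $G$ cannot hide on both sides at once.

\begin{idea}
Let $P$ and $P'$ be ridge-regularized projections onto the column and row spaces of $F$, at scale $\lambda$. For most $w$, the matrix $(I-P)G(I-P')$ has norm $O(\sqrt\lambda)$, with a constant that depends on the rank of $G$ but not on $R$ or $\lambda$.
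\end{idea}

The reason is that the minors of $(R+wG)/\sqrt\lambda$ are polynomials of degree at most $d$ in $w$. They trace a curve of length at most $\pi d$ in projective space, and the speed of this curve controls the doubly projected matrix. We may therefore choose $\lambda$ as small as we like \emph{after} fixing $d$. The price is that the learner must handle $\poly(1/\lambda)$ features, so the remaining error bounds must not depend on the number of features.

\subsection{An identity whose errors come in pairs}

A low-rank function is computed by a forward linear recurrence on histories, and also by a backward recurrence on futures. Suppose that we guess all forward and backward states for a string $y$. Let $\Delta_s$ and $\Delta'_t$ be the amounts by which the guesses violate the two recurrences at steps $s$ and $t$, and let $A_m$ be the transition matrix of a segment $m$.

\begin{idea}
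There is a sum $q_y$ of bilinear terms in the guesses, each involving at most one token of $y$, such that $G(y)-q_y=\sum_{s\le t}\ip{A_{y_{s+1:t}}\Delta_s}{\Delta'_t}$.
\end{idea}

Our guesses are the ridge projections of the true states. They are linear in a vector $\psi(y)$ of teacher answers. Neither $\Delta_s$ nor $\Delta'_t$ need be small, but the first idea shows that they are nearly orthogonal under $A_m$. Since the identity involves two cuts, we probe the teacher with strings spliced from three independent samples.

\subsection{Removing the queries by semidefinite programming}

The student cannot compute $\psi(y)$ once the teacher is gone. However, the preceding argument uses $\psi$ only through the moments of $\psi\psi^\top$ jointly with single tokens.

\begin{idea}
Replace $\psi(y)\psi(y)^\top$ by a positive semidefinite matrix $X(y)$ that is computed from $y$ alone and has approximately the same moments.
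\end{idea}

An online learning procedure finds such a map $X$. It need not predict $\psi\psi^\top$, which may be impossible. Matching the moments already makes the error small with high probability. Regression also needs control of rare large errors. For this we require the second moments of $X$ to be dominated by those of $\psi\psi^\top$, and we prove a second moment bound that is independent of $\lambda$.

\section{Related Work}

The closest work is \cite{GLS25b}, which follows the algorithm for exact low logit rank in \cite{GLS25a}. We take two ideas from it: querying the teacher on spliced samples, and generating each token by solving a convex program over the entire prefix. Exact query learning of automata and weighted automata goes back to \cite{Ang87,BBB00}, and persistent random errors were studied in \cite{RR95}. Models whose \emph{probability} matrices have low rank are learned from conditional queries in \cite{KKMZ23,LM25}. Boix-Adser\`a \cite{Boi24} distills decision trees whose intermediate computations are linear in a network's activations. We assume no such representation.

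In the worst case, queries do not help distribution-free agnostic learning \cite{Fel09}. Ghazi, Manurangsi and Steinke \cite{GMS27} recently showed that universal distillation from approximately correct memoryless servers is equivalent to agnostic PAC learning. Such reductions erase the signal away from the data. Theorem~\ref{thm:informal} shows that an additive residual can erase a low-rank signal only by fine tuning. Other smoothed models of learning perturb the input distribution \cite{KST09} or the inputs to the benchmark \cite{CKK24}. We perturb only scalar weights in the teacher, and allow any data distribution.

\paragraph{Tools.} Our pencil inequality is an application of the Edelman--Kostlan formula \cite{EK95}. It plays the role that spectral averaging plays for random operators \cite{Weg81,LT18}, and needs no positivity of the perturbation. The form $q_y$ has the shape of the tangent space projector for tensor trains \cite{LOV15}, and its product-form error resembles that of doubly robust estimators \cite{RRZ94}. Our simulation lemma is a convex variant of auxiliary input simulation \cite{TTV09,JP14}, proved by the reduction from approachability to no-regret learning \cite{ABH11}. Transferring a Cauchy--Schwarz argument from vectors to positive semidefinite matrices is the basic step of the sum-of-squares method \cite{BS14}.

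\section{Algorithm}\label{sec:algorithm}

\subsection{Preliminaries on oracles and probes}

An \emph{$\iota$-accurate oracle} for $L$ returns the values of some function $\tilde L$ with $\|\tilde L-L\|_\infty\le\iota$. Storing answers ensures that repeated queries are consistent. We count arithmetic operations over the reals, and treat exponentials and polynomial-time linear algebra as exact. We will use the elementary bounds
\begin{equation}\label{eq:softmax}
|\log\softmax(z)_a-\log\softmax(z')_a|\le2\|z-z'\|_\infty,\qquad
\Big|\log\frac{\M_L(y)}{\M_{L'}(y)}\Big|\le2T\|L-L'\|_\infty .
\end{equation}

A function $G:\Sigma^n\to\R$ has \emph{rank at most $d$} if each matrix $(G(hf))_{h\in\Sigma^s,f\in\Sigma^{n-s}}$ does. The restriction to $\Sigma^n$ of a function of logit rank at most $d\ge1$ has rank at most $d$.

\begin{definition}[Probes]\label{def:probes}
Let $D$ be a distribution on $\Sigma^n$, with prefix and suffix marginals $D_{\le s}$ and $D_{>t}$. For $1\le s\le t\le n$, let $\omega_{s,t}$ be the law of $y_{s+1:t}$, for $y\sim D$, after its first and last tokens are replaced by independent uniform tokens. Thus $\omega_{s,s}$ is concentrated on the empty string and $\omega_{s,s+1}$ is uniform on $\Sigma$. The \emph{probe distribution} $\nu$ is the uniform mixture of $D_{\le s}\times\omega_{s,t}\times D_{>t}$ over these pairs $(s,t)$.
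\end{definition}

\subsection{Algorithm description}

The parameters are set in Section~\ref{sec:parameters}. The feature learner uses symmetric matrices indexed by $\{0,\dots,2nN\}$. Define
\[
\cX=\{X\succeq0:\ X_{00}=1,\ \tr X\le2n+1\},\qquad
\Lambda_y(X)=\big(\mathbf 1[y_t=a]\,X\big)_{t\in[n],\,a\in\Sigma}.
\]
We regard $\Lambda_y(X)$ as one long vector. Its Euclidean norm is at most $r:=3n^{3/2}$ for $X\in\cX$. For such a vector $\xi$, let $\mu(\xi)=(\xi,\xi\xi^\top)$. Let
\[
\cU=\{(c,H):\ \|c\|\le1,\ H\succeq0,\ \|H\|_\Fr\le1\}.
\]
For $\Xi=(c,H)\in\cU$, the function $\ip{\Xi}{\mu(\xi)}=\ip c\xi+\xi^\top H\xi$ is convex in $\xi$.

\begin{algo}[Feature learning]\label{alg:features}
\emph{Input:} samples from $D$, and queries to $\tilde F:\Sigma^n\to[-1,1]$.
\begin{enumerate}
\item Draw probes $z^1,\dots,z^N\sim\nu$. For $h\in\Sigma^s$ and $f\in\Sigma^{n-t}$, define
\[
u_s(h)=N^{-1/2}\big(\tilde F(h\,z^i_{>s})\big)_{i\le N},\qquad
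v_t(f)=N^{-1/2}\big(\tilde F(z^i_{\le t}\,f)\big)_{i\le N}.
\]
Let $\psi(y)=\big(1,(u_s(y_{\le s}))_{s\in[n]},(v_t(y_{>t}))_{t\in[n]}\big)$ and $\Phi^\star(y)=\Lambda_y(\psi(y)\psi(y)^\top)$.
\item Set $\Xi_1=0$. For $i=1,\dots,J$:
\begin{enumerate}
\item For any $y$, let $X_i(y)\in\cX$ denote a minimizer of $\ip{\Xi_i}{\mu(\Lambda_y(X))}$ up to additive error $\eta/2$, as computed by a fixed deterministic solver.
\item Draw a fresh $y^i\sim D$. Using queries, compute $\zeta_i=\mu(\Lambda_{y^i}(X_i(y^i)))-\mu(\Phi^\star(y^i))$.
\item Let $\Xi_{i+1}$ be the Euclidean projection of $\Xi_i+\zeta_i/(4r^2\sqrt J)$ onto $\cU$.
\end{enumerate}
\item Return $\Xi_1,\dots,\Xi_J$. They define $X(y)=\frac1J\sum_iX_i(y)$ and $\Phi(y)=\Lambda_y(X(y))$.
\end{enumerate}
\end{algo}

The set $\cX$ is bounded and contains a ball of inverse-polynomial radius in its affine hull, so the ellipsoid method implements step 2(a) in polynomial time. Hence $\Phi(y)$ can be evaluated for every $y\in\Sigma^n$ in polynomial time, with no queries.

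\begin{algo}[Distillation]\label{alg:distill}
\emph{Input:} samples from a distribution $\cP$ on $\Sigma^T$, and an oracle $\tilde L$. Let $B'=(k+1)B$. For each $n\in[T]$:
\begin{enumerate}
\item Run Algorithm~\ref{alg:features} with $D=\cP_{\le n-1}\times\mathrm{Unif}(\Sigma)$ and with $\tilde F$ equal to $\tilde L/B'$ clipped to $[-1,1]$. Call the result $\Phi_n$.
\item Use projected stochastic gradient descent on fresh samples to find an approximate minimizer $\hat\theta_n$, over $\|\theta\|\le kB'\Theta$, of
\[
\ell_n(\theta)=\E_{y\sim\cP}\big[-\log\softmax\big(\ip\theta{\Phi_n(y_{<n}\,\cdot)}\big)_{y_n}\big].
\]
\end{enumerate}
Return the model with $\hat\M(a\mid h)=\softmax(\ip{\hat\theta_n}{\Phi_n(h\,\cdot)})_a$ for $h\in\Sigma^{n-1}$.
\end{algo}

\section{Analysis of the Algorithm}\label{sec:analysis}

\subsection{Technical preliminaries}

We begin with the inequality that accounts for genericity. It involves neither the dimensions nor the norms of the matrices.

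\begin{lemma}[Length of a pencil]\label{lem:pencil}
Let $M_g=M_0+gE$ be real rectangular matrices, where $E$ has rank at most $d$. Then
\[
\int_{\R}\big\|(I+M_gM_g^\top)^{-1/2}\,E\,(I+M_g^\top M_g)^{-1/2}\big\|_\Fr\,dg\le\pi d .
\]
\end{lemma}
\begin{proof}
We use the following formula \cite[Theorem 3.1]{EK95}. If $p:\R\to\R^\ell$ is a nowhere vanishing polynomial curve and $\xi$ is a standard Gaussian vector, then the expected number of real zeros of $\ip\xi{p(g)}$ is
\begin{equation}\label{eq:ek}
\frac1\pi\int_\R\Big(\partial_g\partial_{g'}\log\ip{p(g)}{p(g')}\Big|_{g'=g}\Big)^{1/2}dg .
\end{equation}
Let $p(g)$ list all square minors of $M_g$, including the empty minor $1$. Every submatrix of $E$ has rank at most $d$, so each minor has degree at most $d$ in $g$. Hence \eqref{eq:ek} is at most $d$.

The Cauchy--Binet formula, applied to $I$ stacked on top of $M_g$, gives $\ip{p(g)}{p(g')}=\det(I+M_g^\top M_{g'})$. The derivative of its logarithm in $g'$ is $\tr[(I+M_g^\top M_{g'})^{-1}M_g^\top E]$. Differentiate in $g$, set $g'=g$, and write $M=M_g$ and $S=(I+M^\top M)^{-1}$. The result is
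\[
\tr\big[SE^\top(I-MSM^\top)E\big]=\tr\big[SE^\top(I+MM^\top)^{-1}E\big],
\]
which is the square of the integrand in the statement.
\end{proof}

Next we record the state representation of a low-rank function, in a basis given by a barycentric spanner \cite{AK08}.

\begin{lemma}[Bounded states]\label{lem:states}
Let $G:\Sigma^n\to[-1,1]$ be nonzero and have rank at most $d$. For $0\le s\le t\le n$ there are vectors $x_s(h)$ and $\beta_t(f)$ and matrices $A_m$, indexed by $h\in\Sigma^s$, $f\in\Sigma^{n-t}$ and $m\in\Sigma^{t-s}$, such that
\[
G(hmf)=\ip{A_mx_s(h)}{\beta_t(f)},\quad x_t(hm)=A_mx_s(h),\quad\beta_s(mf)=A_m^\top\beta_t(f),\quad A_{mm'}=A_{m'}A_m .
\]
All dimensions are at most $d$, all entries lie in $[-1,1]$, and $A_\emptyset=I$. The matrix $A_m$ also depends on the position of $m$, which we omit from the notation.
\end{lemma}
\begin{proof}
At cut $s$, choose columns $f^s_1,\dots,f^s_{d_s}$ of $(G(hf))$ that form a basis of its column space and have maximum volume among such choices. Let $x_s(h)=(G(hf_i^s))_i$, and let $\beta_s(f)$ be the coefficients of column $f$ in this basis. They lie in $[-1,1]$, since otherwise an exchange would increase the volume. Let the $i$th row of $A_m$ be $\beta_s(mf_i^t)^\top$. This gives the first two identities. The others follow because the vectors $x_s(h)$ span $\R^{d_s}$.
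\end{proof}

\subsection{Settings of the parameters}\label{sec:parameters}

Algorithm~\ref{alg:features} takes a rank $d$, a number $\gamma\ge1$, an accuracy $\eps_0\in(0,1)$ and a failure probability $\delta_0\in(0,1)$. It sets
\[
\lambda=\Big(\frac{\eps_0^3}{270\,n^4d^5|\Sigma|^2\gamma^3}\Big)^2,\quad
\Theta=\frac{2d^2\sqrt{n|\Sigma|}}\lambda,\quad
\eta=\frac1{\Theta^2},\quad
N=\Big\lceil\frac{64n}{\lambda^2\delta_0}\Big\rceil,\quad
J=\Big\lceil\frac{1152\,r^4}{\eta^2\delta_0}\Big\rceil .
\]
Algorithm~\ref{alg:distill} calls it with
\[
\gamma=\frac{2000\,kBT^5d^3}{\rho\delta},\qquad\eps_0=\frac{\eps}{4TkB'|\Sigma|},\qquad\delta_0=\frac\delta{4T}.
\]

\subsection{Definitions for Algorithm~\ref{alg:features}}

Let $\cH_s=L^2(D_{\le s})$ and $\cH'_t=L^2(D_{>t})$. For operators between these finite-dimensional spaces, $\|\cdot\|_\Fr$ is the Hilbert--Schmidt norm and $*$ denotes the adjoint. Given $F:\Sigma^n\to\R$ and $m\in\Sigma^{t-s}$, let $F_m:\cH'_t\to\cH_s$ be the operator with kernel $F(hmf)$. That is, $(F_m\varphi)(h)=\E_{f\sim D_{>t}}[F(hmf)\varphi(f)]$. Define $G_m$ in the same way. The second moment operators of the teacher's answers are
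\[
K_s=\E_{z\sim\nu}\big[F(\cdot\,z_{>s})F(\cdot\,z_{>s})^*\big]\ \text{ on }\cH_s,\qquad
K'_t=\E_{z\sim\nu}\big[F(z_{\le t}\,\cdot)F(z_{\le t}\,\cdot)^*\big]\ \text{ on }\cH'_t .
\]
Each component of $\nu$ has weight at least $n^{-2}$. Therefore, for $1\le s\le t\le n$,
\begin{equation}\label{eq:dominate}
K_s\succeq n^{-2}\,\E_{m\sim\omega_{s,t}}F_mF_m^*,\qquad K'_t\succeq n^{-2}\,\E_{m\sim\omega_{s,t}}F_m^*F_m .
\end{equation}

\begin{definition}[Condition number]\label{def:gamma}
The condition number of $G$ relative to $F$ and $D$, at scale $\lambda>0$, is
\[
\Gamma_\lambda(F,G,D)=\max_{1\le s\le t\le n}\Big(\lambda\,\E_{m\sim\omega_{s,t}}\big\|(K_s+\lambda)^{-1/2}G_m(K'_t+\lambda)^{-1/2}\big\|_\Fr^2\Big)^{1/2}.
\]
\end{definition}

We will repeatedly use the fact that $\|S^{-1/2}ES'^{-1/2}\|_\Fr^2=\tr(S^{-1}ES'^{-1}E^*)$ is nonincreasing in each of $S,S'\succ0$ in the semidefinite order.

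\subsection{Supporting lemmas}

We first show that the condition number is small for most weights, at any given scale. The distribution may depend on the weight, as the teacher's own distribution does.

\begin{lemma}[Generic components are well conditioned]\label{lem:average}
Let $R,G:\Sigma^n\to\R$, where $G$ has rank at most $d$. Let $\kappa\ge1$, and let $(D_g)_{g\in[-1,1]}$ be distributions with $D_g\le e^{\kappa|g-g'|}D_{g'}$ pointwise for all $g,g'$. Then for every $\lambda>0$,
\[
\int_{-1}^1\Gamma_\lambda(R+gG,G,D_g)\,dg\le120\,\kappa n^3d^3 .
\]
\end{lemma}
\begin{proof}
\emph{A fixed distribution.} Fix $D$ and $s\le t$, and put $F=R+gG$. By the rank bounds at cuts $s$ and $t$, the functions $m\mapsto G(hmf)$ span a subspace of $L^2(\omega_{s,t})$ of dimension at most $d^2$. Let $(\varphi_i)$ be an orthonormal basis of it, and set $G^i=\E_m[\varphi_i(m)G_m]$ and $F^i=\E_m[\varphi_i(m)F_m]$. The ranges of all the $G_m$ lie in one $d$-dimensional space, so $G^i$ has rank at most $d$. Moreover, $F^i$ is affine in $g$ with slope $G^i$.

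For $p\in\cH_s$, Cauchy--Schwarz gives $\|(F^i)^*p\|^2\le\E_m\|F_m^*p\|^2$. The same holds on the other side. With $M=F^i/(n\sqrt\lambda)$, \eqref{eq:dominate} thus yields
\[
K_s+\lambda\succeq\lambda(I+MM^*),\qquad K'_t+\lambda\succeq\lambda(I+M^*M).
\]
Consequently,
\[
\sqrt\lambda\,\big\|(K_s+\lambda)^{-1/2}G^i(K'_t+\lambda)^{-1/2}\big\|_\Fr
\le n\,\Big\|(I+MM^*)^{-1/2}\frac{G^i}{n\sqrt\lambda}(I+M^*M)^{-1/2}\Big\|_\Fr .
\]
By Lemma~\ref{lem:pencil}, the right side has integral at most $\pi nd$ over $g\in\R$. By Parseval's identity, the $(s,t)$ term in Definition~\ref{def:gamma} is the $\ell_2$ norm, over $i$, of the left side. Summing over $i$, $s$ and $t$ gives
\begin{equation}\label{eq:fixed}
\int_\R\Gamma_\lambda(R+gG,G,D)\,dg\le\pi n^3d^3 .
\end{equation}

\emph{Changing the distribution.} We claim that if $D/2\le\bar D\le2D$, then $\Gamma_\lambda(F,G,\bar D)\le12\,\Gamma_\lambda(F,G,D)$. Restrict to the common supports. Let $\mathbf D,\mathbf D'$ be the diagonal matrices of $D_{\le s},D_{>t}$. Let $\mathbf K$ have entries $\E_{z\sim\nu}[F(hz_{>s})F(h'z_{>s})]$, define $\mathbf K'$ analogously, and let $\mathbf G_m$ have entries $G(hmf)$. In orthonormal coordinates, $K_s$ is $\mathbf D^{1/2}\mathbf K\mathbf D^{1/2}$ and $G_m$ is $\mathbf D^{1/2}\mathbf G_m\mathbf D'^{1/2}$. So the squared $(s,t)$ term equals
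\[
\lambda\,\E_{m\sim\omega_{s,t}}\tr\big[(\mathbf K+\lambda\mathbf D^{-1})^{-1}\mathbf G_m(\mathbf K'+\lambda\mathbf D'^{-1})^{-1}\mathbf G_m^\top\big].
\]
Passing to $\bar D$ changes $\nu$ by a factor of at most $8$ pointwise, and changes $\mathbf D$, $\mathbf D'$ and $\omega_{s,t}$ by factors of at most $2$. The display therefore grows by a factor of at most $8\cdot8\cdot2<12^2$, which proves the claim.

Finally, split $[-1,1]$ into $\lceil2\kappa\rceil\le3\kappa$ equal intervals. On each one, $D_g$ is within a factor $e^{1/2}<2$ of its value at the midpoint. The claim and \eqref{eq:fixed} bound the integral by $36\pi\kappa n^3d^3$.
\end{proof}

For the rest of this subsection, fix $D$ and $F,\tilde F:\Sigma^n\to[-1,1]$ with $\|F-\tilde F\|_\infty\le\lambda/8$. Define $U_s:\R^N\to\cH_s$ by $(U_sc)(h)=\ip{u_s(h)}c$, and let $\hat K_s=U_sU_s^*$. Define $\hat K'_t$ from $v_t$ in the same way. The next lemma describes the only random event that the feature learner needs. It does not involve $G$.

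\begin{lemma}[Sampling and simulation]\label{lem:event}
With probability at least $1-\delta_0$, the following hold, with expectations over $y\sim D$:
\begin{gather}
\hat K_s+\lambda\succeq\tfrac12(K_s+\lambda)\quad\text{and}\quad\hat K'_s+\lambda\succeq\tfrac12(K'_s+\lambda)\quad\text{for all }s\in[n],\label{eq:kernel}\\
\|\E\Phi-\E\Phi^\star\|\le\eta,\label{eq:first}\\
\E\ip\theta\Phi^2\le\E\ip\theta{\Phi^\star}^2+\eta\|\theta\|^2\quad\text{for all }\theta.\label{eq:second}
\end{gather}
\end{lemma}
\begin{proof}
If $\tilde F=F$, then $\hat K_s$ is an average of $N$ independent operators with mean $K_s$ and Hilbert--Schmidt norm at most $1$. Thus $\E\|\hat K_s-K_s\|_\Fr^2\le1/N$, and likewise for $\hat K'_s$. All $2n$ deviations are at most $\lambda/4$, except with probability $32n/(N\lambda^2)\le\delta_0/2$. Replacing $F$ by $\tilde F$ moves each operator by at most $\lambda/4$. This proves \eqref{eq:kernel}.

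Now condition on the probes. We have $\|\zeta_i\|\le4r^2$, and $\|\Xi\|\le\sqrt2$ on $\cU$. Since $\psi(y)\psi(y)^\top\in\cX$, step 2(a) gives $\ip{\Xi_i}{\zeta_i}\le\eta/2$. Let $\tau=1/(4r^2\sqrt J)$. For every $\Xi\in\cU$,
\[
\|\Xi_{i+1}-\Xi\|^2\le\|\Xi_i-\Xi\|^2-2\tau\ip{\Xi-\Xi_i}{\zeta_i}+\tau^2\|\zeta_i\|^2 .
\]
Summing over $i$ gives $\frac1J\sum_i\ip\Xi{\zeta_i}\le\eta/2+6r^2/\sqrt J$.

The mean of $\zeta_i$ given the past is $\bar\zeta_i=\E_y[\mu(\Lambda_y(X_i(y)))-\mu(\Phi^\star(y))]$. Martingale differences are orthogonal, so $\E\|\frac1J\sum_i(\zeta_i-\bar\zeta_i)\|^2\le16r^4/J$. By Markov's inequality, with probability $1-\delta_0/2$ every $\Xi\in\cU$ satisfies
\[
\ip\Xi{\E\mu(\Phi)-\E\mu(\Phi^\star)}\le\frac1J\sum_i\ip\Xi{\bar\zeta_i}\le\frac\eta2+\frac{6r^2}{\sqrt J}+\frac{8r^2}{\sqrt{J\delta_0}}\le\eta .
\]
The first inequality uses convexity of $\ip\Xi{\mu(\cdot)}$. Taking $\Xi=(c,0)$ gives \eqref{eq:first}, and taking $\Xi=(0,\theta\theta^\top/\|\theta\|^2)$ gives \eqref{eq:second}.
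\end{proof}

Condition on this event. Fix a nonzero $G:\Sigma^n\to[-1,1]$ of rank at most $d$ with $\Gamma_\lambda(F,G,D)\le\gamma/2$, and take its representation from Lemma~\ref{lem:states}. Note that $\|A_m\|_\Fr\le d$. By \eqref{eq:kernel}, the numbers
\[
\gamma_m=\sqrt\lambda\,\big\|(\hat K_s+\lambda)^{-1/2}G_m(\hat K'_t+\lambda)^{-1/2}\big\|_\Fr
\qquad\text{satisfy}\qquad\E_{m\sim\omega_{s,t}}\gamma_m^2\le\gamma^2 .
\]

\paragraph{Projected states.} Let $P_s=\hat K_s(\hat K_s+\lambda)^{-1}$ and $P'_t=\hat K'_t(\hat K'_t+\lambda)^{-1}$. For $1\le s\le n-1$, set $\tilde x_s=P_sx_s$ and $\tilde\beta_s=P'_s\beta_s$, applying the operators to each coordinate. At the ends, set $\tilde x_0=x_0$ and $\tilde\beta_n=\beta_n$, which are constants. Write $e_s=x_s-\tilde x_s$ and $e'_t=\beta_t-\tilde\beta_t$. Each coordinate of $e_s$ and of $e'_t$ has $L^2$ norm at most $1$, and $e_0=0$ and $e'_n=0$.

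For $\varphi\in\cH_s$ we have
\begin{equation}\label{eq:ridge}
(P_s\varphi)(h)=\ip{u_s(h)}{U_s^*(\hat K_s+\lambda)^{-1}\varphi},\qquad
\|U_s^*(\hat K_s+\lambda)^{-1}\varphi\|\le\|(\hat K_s+\lambda)^{-1/2}\varphi\|\le\frac{\|\varphi\|}{\sqrt\lambda}.
\end{equation}
Hence there are matrices $C_s,C'_t$ of Frobenius norm at most $\sqrt{d/\lambda}$ such that $\tilde x_s(y_{\le s})=C_s\psi(y)$ and $\tilde\beta_t(y_{>t})=C'_t\psi(y)$ on the support of $D$. We take $C_0$ and $C'_n$ to read only the coordinate $\psi_0=1$.

\begin{lemma}[Paired errors]\label{lem:paired}
For $1\le s\le t\le n-1$ and $m\in\Sigma^{t-s}$, let $W_m(h,f)=\ip{A_me_s(h)}{e'_t(f)}$. Then:
\begin{enumerate}
\item[(a)] $\E\,W_m(h,f)^2\le\lambda\gamma_m^2$ when $h\sim D_{\le s}$ and $f\sim D_{>t}$ are independent.
\item[(b)] $\E\,W_m(h,f)^2\le d(1+\gamma_m)^2$ under any coupling of $h\sim D_{\le s}$ and $f\sim D_{>t}$.
\end{enumerate}
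\end{lemma}
\begin{proof}
The function $W_m$ is the kernel of $(I-P_s)G_m(I-P'_t)$. The operator $I-P_s=\lambda(\hat K_s+\lambda)^{-1}$ is the square of the contraction $\sqrt\lambda(\hat K_s+\lambda)^{-1/2}$, and similarly for $I-P'_t$. Dropping one contraction on each side proves (a).

For (b), fix $h$ in the support of $D_{\le s}$. Row $h$ of the kernel of $G_m(I-P'_t)$ has norm at most $1$ in $\cH'_t$. Also $P_sG_m(I-P'_t)=U_sV$, where $V=U_s^*(\hat K_s+\lambda)^{-1}G_m(I-P'_t)$, and \eqref{eq:ridge} gives $\|V\|_\Fr\le\gamma_m$. Row $h$ of the kernel of $U_sV$ is $V^*u_s(h)$, and $\|u_s(h)\|\le1$. It follows that $\|W_m(h,\cdot)\|\le1+\gamma_m$.

Every row $W_m(h,\cdot)$ lies in the span of the coordinates of $e'_t$. Let $(\varphi_i)$ be an orthonormal basis of this span. By Cauchy--Schwarz, $W_m(h,f)^2\le(1+\gamma_m)^2\sum_i\varphi_i(f)^2$. The sum depends only on $f$ and has expectation at most $d$.
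\end{proof}

\paragraph{The linear predictor.} For $1\le s,t\le n-1$ and $a\in\Sigma$, define
\[
Y_{s,a}=A_aC_{s-1}-C_s,\qquad Y'_{t,a}=A_a^\top C'_{t+1}-C'_t,
\]
where the token $a$ is at position $s$ and $t+1$ respectively. For $t\in[n]$ and $a$ at position $t$, define
\[
Q_{t,a}=(C'_t)^\top A_aC_{t-1}-(C'_t)^\top C_t,
\]
omitting the second term when $t=n$. Let $\theta=(Q_{t,a})_{t,a}$. Then $\|Q_{t,a}\|_\Fr\le2d^2/\lambda$, so $\|\theta\|\le\Theta$. Also $\|Y_{s,a}\|_\Fr^2$ and $\|Y'_{t,a}\|_\Fr^2$ are at most $4d^3/\lambda$.

\begin{lemma}[Error identity]\label{lem:identity}
For every $y\in\Sigma^n$ and every symmetric $X$ with $X_{00}=1$,
\[
G(y)-\ip\theta{\Lambda_y(X)}=\sum_{1\le s\le t\le n-1}\tr\big[(Y'_{t,y_{t+1}})^\top A_{y_{s+1:t}}Y_{s,y_s}X\big].
\]
\end{lemma}
\begin{proof}
First let $X=\psi\psi^\top$, where $\psi$ is any vector with $\psi_0=1$. Put $\tilde x_s=C_s\psi$ and $\tilde\beta_t=C'_t\psi$, and abbreviate $\beta_t=\beta_t(y_{>t})$. Let
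\[
\Delta_s=Y_{s,y_s}\psi=A_{y_s}\tilde x_{s-1}-\tilde x_s,\qquad
\Delta'_t=Y'_{t,y_{t+1}}\psi=A_{y_{t+1}}^\top\tilde\beta_{t+1}-\tilde\beta_t .
\]
Since $\tilde\beta_n=\beta_n$, the definition of $\theta$ gives
\[
\ip\theta{\Lambda_y(X)}=\sum_{s=1}^{n-1}\ip{\Delta_s}{\tilde\beta_s}+\ip{\tilde x_{n-1}}{\beta_{n-1}} .
\]
On the other hand, $\ip{\Delta_s}{\beta_s}=\ip{\tilde x_{s-1}}{\beta_{s-1}}-\ip{\tilde x_s}{\beta_s}$. These terms sum to $G(y)-\ip{\tilde x_{n-1}}{\beta_{n-1}}$. Therefore
\begin{equation}\label{eq:single}
G(y)-\ip\theta{\Lambda_y(X)}=\sum_{s=1}^{n-1}\ip{\Delta_s}{\beta_s-\tilde\beta_s}.
\end{equation}
A second telescoping sum gives $\beta_s-\tilde\beta_s=\sum_{t=s}^{n-1}A_{y_{s+1:t}}^\top\Delta'_t$. This proves the identity for these $X$. After we replace $G(y)$ by $G(y)X_{00}$, both sides are linear in $X$. The matrices $\psi\psi^\top$ with $\psi_0=1$ span all symmetric matrices, so the identity holds in general.
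\end{proof}

We can now state the guarantee for feature learning. It uses no randomness in the teacher.

\begin{theorem}[Feature learning]\label{thm:features}
Let $D$ be any distribution on $\Sigma^n$, and let $F,\tilde F:\Sigma^n\to[-1,1]$ satisfy $\|F-\tilde F\|_\infty\le\lambda/8$. Algorithm~\ref{alg:features} runs in time $\poly(n,d,|\Sigma|,\gamma,1/\eps_0,1/\delta_0)$. With probability $1-\delta_0$, the following holds simultaneously for all $G:\Sigma^n\to[-1,1]$ of rank at most $d$ with $\Gamma_\lambda(F,G,D)\le\gamma/2$. There is a vector $\theta$ with $\|\theta\|\le\Theta$ and
\[
\E_{y\sim D}\big|G(y)-\ip\theta{\Phi(y)}\big|\le\eps_0 .
\]
\end{theorem}
\begin{proof}
The running time follows from the parameter settings. Work on the event of Lemma~\ref{lem:event}. If $G=0$, take $\theta=0$. Otherwise take $\theta$ as above, and let $\mathrm{err}(y)=G(y)-\ip\theta{\Phi(y)}$. For the true answers $\psi(y)$, the residuals in Lemma~\ref{lem:identity} are
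\[
\Delta_s(y)=e_s(y_{\le s})-A_{y_s}e_{s-1}(y_{<s}),\qquad
\Delta'_t(y)=e'_t(y_{>t})-A_{y_{t+1}}^\top e'_{t+1}(y_{>t+1}).
\]

\emph{Step 1: a second moment bound independent of $\lambda$.} By \eqref{eq:single},
\[
G(y)-\ip\theta{\Phi^\star(y)}=\sum_{s=1}^{n-1}W_\emptyset(y_{\le s},y_{>s})-\sum_{s=2}^{n-1}W_{y_s}(y_{<s},y_{>s}).
\]
By Lemma~\ref{lem:paired}(b), each term of the first sum has second moment at most $4d\gamma^2$. For the second sum, bound $W_{y_s}^2$ by $\sum_aW_a^2$. Each term then has second moment at most $d\sum_a(1+\gamma_a)^2\le4d|\Sigma|\gamma^2$. So $\ip\theta{\Phi^\star}$ has $L^2(D)$ norm at most $5n\gamma\sqrt{d|\Sigma|}$. By \eqref{eq:second} and $\eta\Theta^2=1$,
\begin{equation}\label{eq:l2}
\E\,\mathrm{err}^2\le2+2\big(25n^2d|\Sigma|\gamma^2+1\big)\le54\,n^2d|\Sigma|\gamma^2 .
\end{equation}

\emph{Step 2: the residuals are nearly orthogonal.} Fix $1\le s\le t\le n-1$, and draw $y,y',y''\sim D$ independently. The quantity $\ip{A_{y_{s+1:t}}\Delta_s(y')}{\Delta'_t(y'')}$ is a signed sum of four terms $W_m(h,f)$, one for each $(s',t')\in\{s-1,s\}\times\{t,t+1\}$. Terms with $s'=0$ or $t'=n$ vanish. In the others, $h=y'_{\le s'}$ and $f=y''_{>t'}$, and all tokens of $m$ except possibly the first and last come from $y$. Bound $W_m(h,f)^2$ by its sum over all values of these end tokens. What remains of $m$ is independent of $h$ and $f$. By Lemma~\ref{lem:paired}(a), each term has second moment at most $|\Sigma|^2\,\E_{m\sim\omega_{s',t'}}[\lambda\gamma_m^2]$. Thus
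\begin{equation}\label{eq:orth}
\E\ip{A_{y_{s+1:t}}\Delta_s(y')}{\Delta'_t(y'')}^2\le16|\Sigma|^2\gamma^2\lambda .
\end{equation}
Define
\[
V_s=\E[\Delta_s\Delta_s^\top]+\lambda I,\qquad V'_t=\E[\Delta'_t(\Delta'_t)^\top]+\lambda I,\qquad
b_{s,t}(y)=\big\|(V'_t)^{1/2}A_{y_{s+1:t}}V_s^{1/2}\big\|_\Fr .
\]
Expand $\E b_{s,t}^2$ according to the two summands of $V_s$ and of $V'_t$. The term without $\lambda I$ is the left side of \eqref{eq:orth}. Both $\E\|\Delta_s\|^2$ and $\E\|\Delta'_t\|^2$ are at most $4d^3$, so the other three terms total at most $8d^5\lambda+d^2\lambda^2\le9d^5\lambda$. Hence $b=(\sum_{s\le t}b_{s,t}^2)^{1/2}$ satisfies
\begin{equation}\label{eq:b}
\E b\le5nd^{5/2}|\Sigma|\gamma\sqrt\lambda .
\end{equation}

\emph{Step 3: transfer to the simulated matrices.} Let
\[
Z_s(y)=\tr\big[V_s^{-1}Y_{s,y_s}X(y)Y_{s,y_s}^\top\big],\qquad
Z'_t(y)=\tr\big[(V'_t)^{-1}Y'_{t,y_{t+1}}X(y)(Y'_{t,y_{t+1}})^\top\big].
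\]
These are nonnegative because $X(y)\succeq0$. We have
\[
\E\big[Y_{s,y_s}X(y)Y_{s,y_s}^\top\big]-\E[\Delta_s\Delta_s^\top]
=\sum_aY_{s,a}\,\E\big[\mathbf 1[y_s=a](X(y)-\psi(y)\psi(y)^\top)\big]\,Y_{s,a}^\top .
\]
By \eqref{eq:first}, this has operator norm at most $|\Sigma|\cdot(4d^3/\lambda)\cdot\eta\le\lambda$. So $\E[Y_{s,y_s}X(y)Y_{s,y_s}^\top]\preceq V_s$, which gives $\E Z_s\le d$. In the same way $\E Z'_t\le d$.

Dropping indices, the $(s,t)$ term of Lemma~\ref{lem:identity} is the Frobenius inner product of
\[
(V')^{-1/2}Y'X^{1/2}\qquad\text{and}\qquad\big((V')^{1/2}AV^{1/2}\big)\big(V^{-1/2}YX^{1/2}\big).
\]
Its absolute value is therefore at most $b_{s,t}\sqrt{Z_sZ'_t}$. Let $Z=\frac12(\sum_sZ_s+\sum_tZ'_t)$. Then $|\mathrm{err}|\le bZ$ by Cauchy--Schwarz, and $\E Z\le nd$. Together with \eqref{eq:b}, this gives
\begin{equation}\label{eq:half}
\big(\E|\mathrm{err}|^{1/2}\big)^2\le\E b\cdot\E Z\le5n^2d^{7/2}|\Sigma|\gamma\sqrt\lambda .
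\end{equation}

\emph{Step 4: interpolation.} Apply H\"older's inequality to $|\mathrm{err}|^{1/3}\cdot|\mathrm{err}|^{2/3}$ with exponents $3/2$ and $3$. By \eqref{eq:l2} and \eqref{eq:half},
\[
(\E|\mathrm{err}|)^3\le\big(\E|\mathrm{err}|^{1/2}\big)^2\,\E\,\mathrm{err}^2\le270\,n^4d^{9/2}|\Sigma|^2\gamma^3\sqrt\lambda\le\eps_0^3 .\qedhere
\]
\end{proof}

\subsection{Proof of main theorem: distillation with an arbitrary residual}

\begin{theorem}\label{thm:main}
Let $B\ge1$ and $\rho,\eps,\delta\in(0,1]$. Let $R,G_1,\dots,G_k$ be logit functions bounded by $B$, where each $G_j$ has logit rank at most $d$. Let $w$ be $\rho$-smooth, and let $L=R+\sum_jw_jG_j$. Let $\cP$ be either $\M_L$, or a fixed distribution on $\Sigma^T$ from which the learner can sample.

There is an $\iota\ge1/\poly(k,d,T,|\Sigma|,B,1/\rho,1/\eps,1/\delta)$ for which the following holds. Given an $\iota$-accurate oracle for $L$, Algorithm~\ref{alg:distill} runs in time polynomial in the same parameters. With probability at least $1-\delta$ over $w$ and the algorithm,
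\[
\KL\cP{\hat\M}\le\min_{c\in[-1,1]^k}\KL\cP{\M_{\sum_jc_jG_j}}+\eps .
\]
The next-token probabilities of $\hat\M$ can be computed in polynomial time without the oracle.
\end{theorem}
\begin{proof}
Assume for now that exact samples from $\cP$ are available. Take $\iota\le\lambda/8$ for each of the $T$ values of $\lambda$. Let $F^{(n)}$ and $G_j^{(n)}$ be the restrictions of $L/B'$ and $G_j/B'$ to $\Sigma^n$, and let $D^{(n)}=\cP_{\le n-1}\times\mathrm{Unif}(\Sigma)$.

\emph{Conditioning.} Fix $n$ and $j$, and condition on all weights except $w_j$. Then $F^{(n)}$ is a fixed function plus $w_jG_j^{(n)}$. The distributions $D^{(n)}$ satisfy the hypothesis of Lemma~\ref{lem:average} with $\kappa=2TB$. This is trivial if $\cP$ is fixed, and follows from \eqref{eq:softmax} if $\cP=\M_L$. Since $\lambda$ does not depend on $w$,
\[
\E_w\,\Gamma_\lambda(F^{(n)},G_j^{(n)},D^{(n)})\le240\,BT^4d^3/\rho .
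\]
By Markov's inequality and a union bound, all $kT$ condition numbers are at most $\gamma/2$, except with probability $\delta/4$.

\emph{Representation.} Except with further probability $\delta/4$, Theorem~\ref{thm:features} provides a vector $\theta_{n,j}$ for every $G_j^{(n)}$. Fix any $c\in[-1,1]^k$. Put $G_c=\sum_jc_jG_j$ and $\theta_n=B'\sum_jc_j\theta_{n,j}$. Then $\|\theta_n\|\le kB'\Theta$. The last token of $D^{(n)}$ is uniform, so
\[
\E_{h\sim\cP_{\le n-1}}\max_a\big|G_c(ha)-\ip{\theta_n}{\Phi_n(ha)}\big|\le|\Sigma|kB'\eps_0=\frac\eps{4T}.
\]
By \eqref{eq:softmax}, $\ell_n(\theta_n)\le\E_\cP[-\log\M_{G_c}(y_n\mid y_{<n})]+\eps/(2T)$.

\emph{Regression.} The loss $\ell_n$ is convex, and its stochastic gradients have norm at most $2r$. After $J'$ steps, the averaged iterate of projected stochastic gradient descent has expected suboptimality $O(rkB'\Theta/\sqrt{J'})$ over the ball. A polynomial $J'$ makes this at most $\eps\delta/(8T^2)$. By Markov's inequality, all $T$ suboptimalities are then at most $\eps/(2T)$, except with probability $\delta/4$. Summing over $n$ gives
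\[
\E_\cP[-\log\hat\M(y)]\le\E_\cP[-\log\M_{G_c}(y)]+\eps
\]
for every $c$. Subtracting the entropy of $\cP$ gives the stated inequality.

\emph{Sampling from the teacher.} If $\cP=\M_L$, generate samples token by token using $\tilde L$. By \eqref{eq:softmax}, each is within total variation distance $2T\iota$ of $\M_L$. The number $S$ of samples used is polynomial and does not depend on $\iota$. If also $\iota\le\delta/(8TS)$, all of them can be coupled with exact samples, except with probability $\delta/4$.
\end{proof}

\subsection{Implications: agnostic distillation and power laws}\label{sec:implications}

Let $\OPT_d(\M)$ be the minimum of $\KL\M{\M_G}$ over logit functions $G$ that are bounded by $B$ and have logit rank at most $d$. The minimum is attained, by compactness.

\begin{corollary}[Agnostic distillation]\label{cor:agnostic}
Let $L_0$ be any logit function bounded by $B$, and let $G$ attain $\OPT_d(\M_{L_0})$. Let $0<\rho\le\eps/(72T^2B^2)$, draw $w$ uniformly from $[0,\rho]$, and put $L=L_0+wG$. From logit queries to $L$, in time $\poly(d,T,|\Sigma|,B,1/\rho,1/\delta)$, one can find $\hat\M$ such that with probability $1-\delta$,
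\[
\KL{\M_L}{\hat\M}\le\min\{\OPT_d(\M_L),\OPT_d(\M_{L_0})\}+\eps .
\]
\end{corollary}
\begin{proof}
By \eqref{eq:softmax}, $|\log(\M_L/\M_{L_0})|\le2TB\rho$, and so $\|\M_L-\M_{L_0}\|_1\le4TB\rho$. For any $G'$ bounded by $B$ we have $|\log(\M_{L_0}/\M_{G'})|\le4TB$. Hence $\KL{\M_L}{\M_{G'}}$ and $\KL{\M_{L_0}}{\M_{G'}}$ differ by at most $18T^2B^2\rho\le\eps/4$. It follows that
\[
\KL{\M_L}{\M_G}\le\OPT_d(\M_{L_0})+\eps/4\le\OPT_d(\M_L)+\eps/2 .
\]
Apply Theorem~\ref{thm:main} with $k=1$, $R=L_0$ and accuracy $\eps/2$, and compare with $c=1$.
\end{proof}

In particular, suppose that $\OPT_d(\M_{L_0})\le Cd^{-p}$ for some fixed $p>0$, however small. Taking $d=\lceil(C/\eps)^{1/p}\rceil$ gives error $2\eps$ in polynomial time. In the next corollary, the teacher is not chosen in terms of the target accuracy.

\begin{corollary}[Power-law superpositions]\label{cor:power}
Fix $\alpha>1/2$. Let $G_1,G_2,\dots$ be logit functions bounded by $B$, each of logit rank at most $d$. Let $L=\sum_{j\ge1}w_jj^{-\alpha}G_j$, where the $w_j$ are independent and uniform on $[-1,1]$. From logit queries, in time $\poly(d,T,|\Sigma|,B,1/\eps,1/\delta)$, one can find $\hat\M$ with $\KL{\M_L}{\hat\M}\le\eps$ with probability $1-\delta$. The polynomial depends on $\alpha$.
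\end{corollary}
\begin{proof}
The series converges almost surely at every string. Let $R$ be its tail after $k$ terms, and let $v=\sum_{j>k}j^{-2\alpha}\le k^{1-2\alpha}/(2\alpha-1)$. Hoeffding's inequality and a union bound over strings give
\[
\Pr\Big[\|R\|_\infty>\frac\eps{4T}\Big]\le2T|\Sigma|^T\exp\Big(-\frac{\eps^2}{32T^2B^2v}\Big).
\]
A polynomial $k$ makes this at most $\delta/2$. Condition on a tail with $\|R\|_\infty\le\eps/(4T)$. Then $\KL{\M_L}{\M_{L-R}}\le\eps/2$ by \eqref{eq:softmax}, and the first $k$ weights are still $1$-smooth. Apply Theorem~\ref{thm:main} to the components $j^{-\alpha}G_j$, $j\le k$, with accuracy $\eps/2$ and failure probability $\delta/2$, and compare with $c=(w_1,\dots,w_k)$.
\end{proof}

\subsection{Exceptional weights are unavoidable}

For completeness, we show that some genericity is needed. The construction combines two classical devices: repeating the input so that an automaton can evaluate a formula \cite{PW90}, and giving uninformative answers to malformed queries \cite{AK95}.

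\begin{proposition}\label{prop:hard}
Assume that there are pseudorandom functions computable in $\mathsf{NC}^1$. Then there is a class of logit functions over $\Sigma=\{\pm1\}$, bounded by $T$, with the following properties.
\begin{enumerate}
\item For every $k\ge1$, each $L$ in the class is within $\sqrt{2T^3/k}$, in the supremum norm, of a logit function that is bounded by $T$ and has logit rank at most $T+5k$.
\item No $\poly(T)$-time algorithm with exact logit queries outputs, with probability $2/3$ for every $L$ in the class, a sampling circuit within total variation distance $1/10$ of $\M_L$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\phi:\{\pm1\}^p\to\{\pm1\}$ belong to the pseudorandom family. By Barrington's theorem \cite{Bar89}, it has a width-$5$ branching program of polynomial length. After padding, the program reads its input cyclically $\ell=\poly(p)$ times. So there is a width-$5$ read-once program $\Pi$ with $\Pi(x^\ell)=\phi(x)$. Let $T=p\ell+1$ and $\mathcal C=\{x^\ell:x\in\{\pm1\}^p\}$. Define
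\[
L(y_{1:t})=\begin{cases}0&t\le p,\\ T\,y_ty_{t-p}&p<t<T,\\ T\,y_T\,\Pi(y_{<T})\,\mathbf 1[y_{<T}\in\mathcal C]&t=T.\end{cases}
\]

The set $\mathcal C$ is a subgroup of $\{\pm1\}^{T-1}$. A uniformly random parity that equals $1$ on $\mathcal C$ has mean zero at each point outside $\mathcal C$. By Hoeffding's inequality and a union bound, some average of $k$ such parities is within $\sqrt{2T/k}$ of $\mathbf 1_{\mathcal C}$ everywhere. Substitute this average for the indicator. At any cut, the columns for the last token lie in the span of the $5k$ products of a parity of $h$ and an indicator of a state of $\Pi$. The other columns lie in the span of the constant function and the tokens of $h$. This proves the first property.

For the second, note that $\M_L$ is within $o(1)$ of the law of $(x^\ell,\phi(x))$ for uniform $x$, and that a logit query can be answered with at most one query to $\phi$. Run the learner in this way, subject to its time bound, and draw one sample from its output. Accept if the sample is $(x^\ell,\phi(x))$ for an $x$ that was not queried during learning. For pseudorandom $\phi$, we accept with probability at least $\frac23\cdot\frac9{10}-o(1)=0.6-o(1)$. For a uniformly random function, we accept with probability at most $1/2$. This contradicts pseudorandomness.
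\end{proof}

By \eqref{eq:softmax} and Pinsker's inequality, Corollary~\ref{cor:agnostic} therefore cannot hold at $w=0$ under this assumption. This is so even for models whose approximation error obeys a power law at every string.

\section{Conclusions and Future Directions}

A teacher need not be close to low logit rank for that structure to be useful. Each low-rank component of generic strength can be captured by polynomially many learned features, whatever else the teacher computes. In this setting, slow decay of the approximation error affects only the exponent of the running time. Several questions remain.

\paragraph{Simpler students.} Our student solves convex programs over positive semidefinite matrices for each token, whereas the benchmark is a linear recurrence.
\begin{problem}
Can the student in Theorem~\ref{thm:main} be an ISAN of polynomial dimension?
\end{problem}

\paragraph{Components inside a network.} We use the fact that the logits are affine in the smoothed weights. A component in an early layer reaches the logits through nonlinear maps, so Lemma~\ref{lem:pencil} does not apply to it directly.
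\begin{problem}
For which architectures can a generic low-rank component of an internal layer be distilled from logit queries?
\end{problem}

\paragraph{Measuring the condition number.} The experiments of \cite{GLS25a,GLS25b} concern sampled logit matrices. They do not establish that real models are close to a single low-rank model, or that they are generic in our sense. Theorem~\ref{thm:features} reduces the second issue to the size of $\Gamma_\lambda$. It would be informative to estimate this quantity for real teachers and their trained linear recurrent approximations.

\end{document}
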